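\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for\\ Randomized Block-Diagonal Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit gradient descent with a block-diagonal preconditioner whose blocks are redrawn at every step. Mendler-D\"unner and Lucchi proved that it converges linearly on quadratics, at a rate set by the expected inverse of the preconditioner. We derive their theorem, with the same constant and for every distribution of partitions, in two displayed lines. The proof rests on one observation: the move of a processor and the gradient after that move have disjoint supports. This observation also gives their theorem for generalized linear models. Their extension to general models is false as printed, and we give a counterexample and a corrected statement.
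\end{abstract}

\section{Introduction}

Suppose that $K$ processors with shared memory are to solve the smooth convex problem
\[
\min_{x\in\R^n} f(x).
\]
A block-separable method splits the coordinates into $K$ blocks, lets each processor minimize a quadratic model over its own block, and combines the results. \citet{syscd} found that it pays to draw a new partition $\cP$ at every step. The main theorem of \citet{ml}, their Theorem~1, quantifies this effect. For a quadratic with Hessian $H$, each step multiplies the expected suboptimality by at most
\[
1-\tfrac1K\lmin\big(\E[H_\cP^{-1}]H\big),
\]
where $H_\cP$ is the block-diagonal part of $H$.

The suboptimality after a step is quadratic in the random matrix $H_\cP^{-1}$, yet the rate involves only the mean of that matrix. Earlier work offers two ways to close this gap: i) expand the quadratic and control its second-order term by a matrix inequality, as the original proof does, or ii) compare the method with a serial one and analyze that method instead.

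In this work we close the gap by looking at supports. A processor moves only inside its block, and afterwards the gradient vanishes on that block. The two vectors are therefore orthogonal. Averaging this relation over the processors bounds the new suboptimality by a \emph{linear} function of the new error, whose expectation can be read off the update rule. The complete proof is in Appendix~\ref{app:quad}. Its only tools are the convexity of a squared norm and Rayleigh's principle.

\section{Background}

Two lines of earlier work are close to our argument.

\subsection{Randomized Block Methods}

The serial method that takes a Newton step on one random block is analyzed by \citet[Theorem~1]{sdna}, whose rate already involves the expected inverse of a random principal submatrix. \citet[Section~3.6 and Theorem~4.6]{gr} recover that rate for quadratics by viewing the step as an orthogonal projection. \citet{tu} compare fixed and freshly drawn blocks in the serial setting.

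Among parallel methods, \citet{psn} combine Newton steps on several blocks. Their theorem assumes that these blocks are independent, which excludes the blocks of a partition. \citet{go} treat random subsets of a fixed space splitting, and \citet{jpx} relate randomized and parallel subspace correction for convex objectives.

\subsection{Averaged Projections}

Solving a linear system by taking the centroid of points on a sphere is an idea of \citet{cimmino}. \citet[Section~5]{ll} show that averaged projections inherit the rate of random projections. It is also classical that projections and their averages are firmly nonexpansive \citep[Chapter~4]{bc}, a fact used for randomized methods by \citet{nrp}. Our key inequality \eqref{eq:ball} is an instance of firm nonexpansiveness, and we claim no novelty for that principle. Our contribution is the direct route from the block equations to the rate for repartitioning.

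\section{Method}

We study the algorithm of \citet{ml}, written from the viewpoint of a single processor.

\subsection{Notation}

The function $f$ is differentiable and has a minimizer $x^\star$. For iterates $x_t$ we set $g_t:=\nabla f(x_t)$ and $\eps_t:=f(x_t)-f(x^\star)$. Given a partition $\cP=\{\cP_1,\dots,\cP_K\}$ of $\{1,\dots,n\}$, the matrix $Q_\cP$ keeps the entries of $Q$ whose row and column lie in the same block, and is zero elsewhere.

For symmetric $Q\succeq0$ we write $\ip uv_Q:=u^\top Qv$ and $\|u\|_Q^2:=\ip uu_Q$. For symmetric $B\succ0$, the eigenvalues of $BQ$ are real and nonnegative, and
\begin{equation}\label{eq:ray}
\ip{u}{BQu}_Q\ \ge\ \lmin(BQ)\,\|u\|_Q^2 .
\end{equation}
For $Q\succ0$ this is Rayleigh's principle, because the form $\ip u{BQv}_Q=(Qu)^\top B(Qv)$ is symmetric and positive definite. The singular case follows by continuity.

\subsection{Block-Diagonal Preconditioning}

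Step $t$ uses the auxiliary model
\[
\tilde f_t(d):=f(x_t)+g_t^\top d+\tfrac12\|d\|_{Q_t}^2,\qquad Q_t\succeq0,
\]
and a partition $\cP^t$. We abbreviate $(Q_t)_{\cP^t}$ to $Q_{\cP^t}$. This matrix must be invertible for the method to be defined. With step size $1/K$ the update is
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\tfrac1K\,Q_{\cP^t}^{-1}g_t .
\end{equation}
Split $-Q_{\cP^t}^{-1}g_t=d_1+\dots+d_K$ according to the blocks. The linear system solved by processor $k$ says exactly that
\begin{equation}\label{eq:support}
d_k \text{ vanishes outside } \cP^t_k,
\qquad
g_t+Q_td_k \text{ vanishes on } \cP^t_k .
\end{equation}
Thus \eqref{eq:update} is the iteration in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Block-diagonal preconditioning with step size $1/K$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE draw a partition $\cP^t$
\STATE for each $k$ in parallel, solve \eqref{eq:support} and propose $y_k:=x_t+d_k$
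\STATE $x_{t+1}:=\frac1K\sum_{k=1}^K y_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Static and Dynamic Partitioning}

The partitions $\cP^0,\cP^1,\dots$ are independent copies of a random partition $\cP$ with an arbitrary distribution. A point mass gives static partitioning. The starting point $x_0$ is fixed, and $Q_t$ is determined by the history before $\cP^t$ is drawn. We write $\E_t$ for expectation given that history, and put $B_t:=\E_t[Q_{\cP^t}^{-1}]\succ0$.

\section{Convergence Analysis}

We state the main theorem first and then its two extensions. Appendix~\ref{app:proofs} contains the proofs, in the same order.

\subsection{Quadratic Functions}

Let $f(x)=\frac12x^\top Hx-c^\top x$ with $H$ symmetric. Since $f$ has a minimizer, $H\succeq0$.

\begin{theorem}[Theorem~1 of \citealp{ml}]\label{thm:quad}
With $Q_t=H$, Algorithm~\ref{alg} satisfies, for all $t\ge0$,
\[
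\E[\eps_t]\le(1-\rho)^t\eps_0,
\qquad
\rho:=\tfrac1K\lmin\big(\E[H_\cP^{-1}]H\big).
\]
\end{theorem}

The original statement has $\eps_{t+1}$ on the left, which is slightly weaker.

The proof has a simple picture. In the geometry of $H$, every proposal $y_k$ sees the segment from $x_t$ to $x^\star$ at a right angle. By Thales' theorem it lies on the sphere that has this segment as a diameter. The average of the proposals then lies in the corresponding ball, which means that
\begin{equation}\label{eq:ball}
\|x_{t+1}-x^\star\|_H^2\ \le\ \ip{x_t-x^\star}{x_{t+1}-x^\star}_H .
\end{equation}
This holds for every partition, and the right side is linear in the new error. That is why only the mean of $H_\cP^{-1}$ enters the rate.

\subsection{Generalized Linear Models}

Beyond quadratics we apply the same observation to the model. A decrease of the model must then carry over to $f$.

\begin{assumption}\label{ass:model}
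For some $\xi\in(0,1]$, every step satisfies
\[
f(x_{t+1})\le\xi\,\tilde f_t(x_{t+1}-x_t)+(1-\xi)f(x_t).
\]
\end{assumption}

\citet{ml} ask for this bound at every displacement. We need it only at the displacement actually taken.

\begin{lemma}\label{lem:dec}
Under Assumption~\ref{ass:model},
\[
\eps_t-\E_t[\eps_{t+1}]\ \ge\ \frac{\xi}{2K}\,g_t^\top B_t\,g_t .
\]
\end{lemma}

Now let $f(x)=\ell(Ax)$ and $M:=A^\top A$. Suppose that $\nabla\ell$ is $\gamma$-Lipschitz, and that $\ell$ satisfies the Polyak--\L{}ojasiewicz inequality for some $\mu>0$:
\begin{equation}\label{eq:pl}
\tfrac12\|\nabla\ell(v)\|^2\ge\mu\,(\ell(v)-\min\ell)\qquad\text{for all }v.
\end{equation}

\begin{theorem}[Theorem~3 of \citealp{ml}]\label{thm:glm}
In this setting, Algorithm~\ref{alg} with $Q_t=\gamma M$ satisfies
\[
\E[\eps_t]\le(1-\rho)^t\eps_0,
\qquad
\rho:=\frac{\mu}{K\gamma}\lmin\big(A\,\E[M_\cP^{-1}]A^\top\big).
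\]
\end{theorem}

Here \eqref{eq:update} reads $x_{t+1}=x_t-\frac1{K\gamma}M_{\cP^t}^{-1}g_t$. This is the iteration analyzed in the original proof, where the step size $1/(K\gamma)$ multiplies $M_{\cP^t}^{-1}$.

\subsection{General Auxiliary Models}\label{sec:general}

Finally, let $f$ be convex with no further structure. The remaining hypothesis of \citet{ml} is that the full model step makes progress.

\begin{assumption}\label{ass:progress}
For some $\alpha\in[0,1)$, every model $\tilde f_t$ has a minimizer $d_t^\star$ with $f(x_t+d_t^\star)-f(x^\star)\le\alpha\,\eps_t$.
\end{assumption}

For $L$-Lipschitz $f$, their Theorem~5 asserts that
\begin{equation}\label{eq:printed}
\E[\eps_{t+1}]\le\Big(1-\frac{1-\alpha}{L}\min_s\rho_s\Big)^t\eps_0,
\qquad
\rho_s:=\frac{\xi}{2K}\lmin(Q_sB_sQ_s).
\end{equation}
This fails already in one dimension, as Appendix~\ref{app:counter} shows. Part (a) below gives a linear rate that needs no Lipschitz constant. Part (b) recovers \eqref{eq:printed} when $L$ instead bounds the curvature of the model.

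\begin{theorem}\label{thm:general}
Let $f$ be convex, let Assumptions~\ref{ass:model} and~\ref{ass:progress} hold, and let $r\ge0$ be a constant. Then $\E[\eps_t]\le(1-r)^t\eps_0$ for all $t$, provided that one of the following conditions holds almost surely for all $s$:
\begin{enumerate}
\item[(a)] $r\le\frac{\xi(1-\alpha)}{2K}\lmin(B_sQ_s)$;
\item[(b)] $Q_s\preceq LI$ and $r\le\frac{1-\alpha}{L}\rho_s$.
\end{enumerate}
\end{theorem}

\section{Comparison with Existing Proofs}

We compare proofs of Theorem~\ref{thm:quad}, counting the work inside any result that they invoke. All of them end with an eigenvalue bound and an induction on $t$.

\subsection{The Original Proof}

\citet{ml} subtract two Taylor expansions, one along the actual step and one along the Newton step. This produces $H^{-1}$ and the product $H_\cP^{-1}HH_\cP^{-1}$. They bound the product through $H\preceq KH_\cP$, which they use without proof. They then convert gradients into errors, and errors back into function values.

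Our proof stays with the error throughout, and neither the expansions nor these two matrices appear. Its single use of convexity is the same step that one would need just to prove $H\preceq KH_\cP$.

\subsection{Reduction to a Serial Method}

The shortest alternative we know is assembled from published parts. One introduces the serial method that updates a uniformly chosen block of $\cP$, and identifies its expected inverse submatrix with $\E[H_\cP^{-1}]/K$. One then compares the two methods by convexity, in the manner of \citet{ll}. It remains to prove the serial rate, in either of two ways.
\begin{enumerate}
\item[(i)] \citet{sdna} expand $f$ to compute the decrease along a block step. They compare its mean with $g_t^\top H^{-1}g_t$, and relate that quantity to $\eps_t$ by a second minimization.
\item[(ii)] \citet{gr} form the iteration matrix of a block step. They verify that it is an $H$-orthogonal projection, and use this to evaluate the mean squared error.
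\end{enumerate}

Our proof keeps the convexity step. It replaces the serial method and its analysis by the fact that two vectors with disjoint supports are orthogonal. No block decrease is computed, and no matrix is attached to an individual block. The closest relative is (ii), since our orthogonality relation is the projection property at a single vector. The saving over (ii) thus lies in the derivation, while the underlying geometry is the same.

\section{Conclusion}

The rate for repartitioning follows from one orthogonality relation per processor and one average. Applied to the objective, these give the quadratic theorem. Applied to the model, they give the theorem for generalized linear models and a corrected theorem for general models.

\appendix

\section{Convergence Proofs}\label{app:proofs}

For each theorem it suffices to prove the one-step bound $\E_t[\eps_{t+1}]\le(1-r)\eps_t$, where $r\ge0$ is the stated constant. Indeed, if $\eps_0=0$ the iterates never move. Otherwise the case $t=0$ forces $r\le1$, and the theorem follows by taking expectations and iterating.

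\subsection{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

Translate so that $x^\star=0$. Then $\nabla f(x)=Hx$ and $\eps_t=\frac12\|x_t\|_H^2$. By \eqref{eq:support}, the vectors $y_k-x_t$ and $Hy_k$ have disjoint supports, so $\|y_k\|_H^2=\ip{x_t}{y_k}_H$. Since $x_{t+1}$ is the average of the $y_k$, convexity gives
\[
\|x_{t+1}\|_H^2\ \le\ \frac1K\sum_{k}\|y_k\|_H^2\ =\ \ip{x_t}{x_{t+1}}_H .
\]
Insert the update \eqref{eq:update} on the right, take expectations, and apply \eqref{eq:ray}:
\[
\E_t\|x_{t+1}\|_H^2\ \le\ \|x_t\|_H^2-\tfrac1K\ip{x_t}{\E[H_\cP^{-1}]Hx_t}_H\ \le\ (1-\rho)\,\|x_t\|_H^2 .
\]
This is the one-step bound. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

By \eqref{eq:support}, $d_k^\top(g_t+Q_td_k)=0$. The step $d:=x_{t+1}-x_t$ is the average of the $d_k$, so
\[
\|d\|_{Q_t}^2\le\frac1K\sum_k\|d_k\|_{Q_t}^2=-g_t^\top d .
\]
Assumption~\ref{ass:model} now gives
\[
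\eps_{t+1}-\eps_t\le\xi\big(g_t^\top d+\tfrac12\|d\|_{Q_t}^2\big)\le\tfrac\xi2\,g_t^\top d .
\]
The claim follows because $\E_t[d]=-B_tg_t/K$. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}

Since $\nabla\ell$ is $\gamma$-Lipschitz, $f(x_t+d)\le f(x_t)+g_t^\top d+\frac\gamma2\|Ad\|^2$ for all $d$. Hence Assumption~\ref{ass:model} holds with $\xi=1$. Put $w:=\nabla\ell(Ax_t)$. We have $g_t=A^\top w$ and $B_t=\E[M_\cP^{-1}]/\gamma$. Combining Lemma~\ref{lem:dec} with \eqref{eq:pl} in the usual way \citep{kns} yields
\[
\eps_t-\E_t[\eps_{t+1}]
\ \ge\ \frac{w^\top A\,\E[M_\cP^{-1}]A^\top w}{2K\gamma}
\ \ge\ \frac{\rho}{2\mu}\|w\|^2
\ \ge\ \rho\,\big(f(x_t)-\min\ell\big)
\ \ge\ \rho\,\eps_t .
\]
The last inequality uses $\min\ell\le f(x^\star)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Write $u:=d_t^\star$, so that $Q_tu=-g_t$. Assumption~\ref{ass:progress} and the convexity of $f$ give
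\[
(1-\alpha)\eps_t\ \le\ f(x_t)-f(x_t+u)\ \le\ -g_t^\top u\ =\ \|u\|_{Q_t}^2 ,
\]
while Lemma~\ref{lem:dec} gives
\[
\eps_t-\E_t[\eps_{t+1}]\ \ge\ \frac{\xi}{2K}\,u^\top Q_tB_tQ_tu .
\]
In case (a), the right side is at least $\frac{\xi}{2K}\lmin(B_tQ_t)\|u\|_{Q_t}^2$ by \eqref{eq:ray}. In case (b), it is at least $\rho_t\|u\|^2\ge\frac{\rho_t}{L}\|u\|_{Q_t}^2$. In both cases it is therefore at least $r\eps_t$. \qed

\section{A Counterexample to the Printed General Rate}\label{app:counter}

Take $n=K=1$, $x_0=1$, $Q_t=4$, and the Huber function
\[
f(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}
\]
This function is convex, and both $f$ and $f'$ are $1$-Lipschitz. So we may take $L=1$, whether $L$ refers to the function or to its gradient. The model bounds $f$ from above at every displacement, so we may take $\xi=1$.

The iterates are $x_t=(3/4)^t$, and each step is the full model step. Hence Assumption~\ref{ass:progress} holds with $\alpha=9/16$. Since $\rho_s=2$ for all $s$, the factor in \eqref{eq:printed} is $1-2\cdot\frac7{16}=\frac18$. At $t=1$ the claimed bound is thus $\eps_2\le\eps_0/8$, whereas
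\[
\eps_2=\tfrac{81}{256}\,\eps_0>\tfrac18\,\eps_0 .
\]
The original proof obtains the lower bound $(1-\alpha)\eps_t/L$ for $\|d_t^\star\|$ and then uses it for $\|d_t^\star\|^2$. The other two convergence theorems of \citet{ml} do not depend on that step.

\end{document}
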